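# Policy Certificates for Any Algorithm: The Price of Accountability in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy certificates tell a user, before each episode, how well the policy of a reinforcement learning algorithm will perform. Bounds on certificates imply regret and PAC bounds. We study the converse: can certificates be added to a given algorithm without changing any of its policies? For tabular MDPs with $S$ states, $A$ actions and horizon $H$, we give one efficient procedure that turns any regret or Uniform-PAC guarantee into a certificate guarantee. Beyond logarithmic factors and the minimax rate, it loses only an additive $S^2AH$. We prove that this loss is necessary, even if the algorithm is deterministic, its code is public, and it plays only optimal policies on the MDP at hand. As a result, an algorithm with near-minimax regret can require certificates that exceed its worst-case regret by a factor of nearly $\sqrt S$. We also determine, up to logarithmic factors, how the best possible width of return certificates depends on the regret of the algorithm.

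## 1 Introduction

A reinforcement learning (RL) algorithm with low regret can still play a poor policy in any particular episode. To let users intervene in time, Dann et al. (2019) proposed that algorithms announce *policy certificates*, which bound the return and the suboptimality of the next policy. Their IPOC framework controls the size of these certificates, and they showed that IPOC bounds imply regret and PAC bounds.

Their certificates are built into an optimistic algorithm and share its confidence bounds. In practice the algorithm may already be fixed, and certification may fall to someone else. It could be a model-free method, a randomized method, or a system that cannot be modified. This raises a basic question about the framework. Is accountability a property that only some algorithms have, or can every algorithm that learns well be certified as it stands?

We answer this question for tabular Markov decision processes (MDPs). Every algorithm can be certified. Besides its policies and trajectories, we need only an upper bound on the optimal return, which any regret guarantee supplies. The cost is an additive term of order $S^2AH$.

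Terms of order $S^2A$ are familiar from regret analyses, where they can be removed (Zhang et al., 2024). For certificates of a given algorithm they cannot. We construct an algorithm that selects its policies by decoding an erasure code. Any valid certificates for it must warn of a large loss in $\Omega(S^2A)$ episodes, although no loss ever occurs.

Our main contributions are the following.

1. We give an efficient certifier that converts a regret bound $R(T)$ into the cumulative IPOC bound $\tilde O(R(T)+\sqrt{SAH^2T}+S^2AH)$, and a Uniform-PAC bound into a mistake IPOC bound. It also yields an algorithm that reduces the lower-order term of Dann et al. from $S^2AH^3/\epsilon$ to $S^2AH/\epsilon$.
2. We show that the additive terms $S^2AH$ and $S^2AH/\epsilon$ are necessary, even for a certifier designed for the algorithm. The lower bound applies to the ORLC algorithm of Dann et al. under a particular tie-breaking rule.
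3. For algorithms with regret $R$ and a known optimal return, we show that the minimax total width of return certificates is, up to logarithmic factors,
$$\min\Big\{HT,\ \sqrt{SAH^2T}+\sqrt{S^2AHR}+S^2AH\Big\}.$$

The lower bounds assume that $S$ and $H$ are at least of order $\ln^2(SA)$.

## 2 Setting and Notation

**Tabular MDPs.** We use the tabular setting of Dann et al. (2019). There are $S$ states and $A\ge2$ actions, and each episode has $H$ steps from a fixed initial state. A state-action pair $x=(s,a)$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state drawn from $P(x)$. Neither distribution depends on the step. Before episode $k$, an *algorithm* chooses a time-dependent Markov policy $\pi_k$ from the history. Our upper bounds allow stochastic policies, and our lower bounds use deterministic ones.

**Return and optimality gap.** We write $\rho(\pi)$ for the expected total reward, $\rho^\star$ for its maximum, $\Delta(\pi)=\rho^\star-\rho(\pi)$ and $\Delta_k=\Delta(\pi_k)$. An algorithm has *regret bound* $R$ if, on every MDP, with probability at least $1-\delta$ we have $\sum_{k\le T}\Delta_k\le R(T)$ for all $T$. It has *Uniform-PAC bound* $F$ (Dann et al., 2017) if, with the same probability, $\#\{k:\Delta_k>\epsilon\}\le F(\epsilon)$ for all $\epsilon>0$. We take $R$ nondecreasing and $F$ nonincreasing.

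**Additional notation.** The value functions are $V^\star_h$, $Q^\star_h$ and $Q_h^\pi$, with $V^\star_{H+1}=0$. The mean and variance of a function $f$ under a distribution $p$ are $pf$ and $\sigma_p^2(f)$. We use $\wedge$ and $\vee$ for minimum and maximum, and $a_+=a\vee0$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\delta$ and in $T$ or the inverse accuracy.

## 3 The Certifier Framework

We separate the choice of policies from their certification.

**Definition 1 (Certifier).** Before episode $k$, a *certifier* sees the history and $\pi_k$. It outputs an interval $\mathcal I_k$ and a number $\epsilon_k\ge|\mathcal I_k|$, possibly at random, and it takes no actions. It is *$\delta$-sound for an algorithm* if, when that algorithm runs on any MDP, with probability at least $1-\delta$,
$$\rho(\pi_k)\in\mathcal I_k\quad\text{and}\quad\Delta_k\le\epsilon_k\qquad\text{for all }k.$$

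For a sound certifier, a high-probability bound on $\sum_{k\le T}\epsilon_k$ for all $T$ is a *cumulative IPOC bound*. A high-probability bound on $\#\{k:\epsilon_k>\epsilon\}$ for all $\epsilon$ is a *mistake IPOC bound*. These are the notions of Dann et al. (2019).

### 3.1 Relation to Existing Frameworks

Certification lies between two forms of off-policy evaluation.

- *Evaluation of a fixed policy* is not enough, because $\pi_k$ is computed from the data used to evaluate it.
- *Uniform evaluation* estimates the return of all policies at once, which is more than we need. A certifier evaluates one policy per episode and may know exactly how it was chosen.

Lower bounds for uniform evaluation therefore do not apply to certifiers. Our lower bounds fix the algorithm first and then hold for every certifier, including one written by the algorithm's designer.

## 4 Certificates for Any Algorithm

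Algorithm 1 evaluates $\pi_k$ in the empirical model, but stops the simulated episode at each pair $x$ with probability about $S/n_k(x)$. The probability $\hat q_k$ of being stopped measures how little is known about the policy. The certifier also takes an upper bound $\bar\rho_k\le H$ on $\rho^\star$. The choice $\bar\rho_k=H$ is always valid.

> **Algorithm 1: SPEC (Stopped Policy Evaluation Certificates)**
>
> **Input:** $\delta\in(0,1)$. Let $L(n)=\ln\frac{6SAH(n+1)^2}{\delta}$ and $\beta(n)=L(n)/n$, with $\beta(0)=\infty$.
>
> For $k=1,2,\dots$:
>
> 1. Receive $\pi_k$ and $\bar\rho_k$. From earlier episodes compute the visit counts $n_k(x)$, mean rewards $\hat r_k(x)$ and transition frequencies $\hat P_k(x)$. Set $\kappa_k(x)=1\wedge2S\beta(n_k(x))$.
> 2. Set $\hat V_{H+1}=\hat U_{H+1}=0$. For $h=H,\dots,1$ and each $s$, averaging over $x=(s,a)$ with $a\sim\pi_k(s,h)$, compute
> $$\hat V_h(s)=\mathbb E_a\big[(1-\kappa_k(x))(\hat r_k(x)+\hat P_k(x)\hat V_{h+1})\big],$$
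> $$\hat U_h(s)=\mathbb E_a\big[\kappa_k(x)+(1-\kappa_k(x))\hat P_k(x)\hat U_{h+1}\big].$$
> 3. Let $\hat\rho_k$ and $\hat q_k$ be the values of $\hat V_1$ and $\hat U_1$ at the initial state, and set
> $$\psi_k=20H\sqrt{\hat q_k/S}+28\sqrt{H(\bar\rho_k-\hat\rho_k)_+\,\hat q_k}+254H\hat q_k.$$
> 4. With $l_k=(\hat\rho_k-\psi_k)_+$, **output** $\mathcal I_k=[\,l_k,\ \bar\rho_k\wedge(\hat\rho_k+\psi_k)\,]$ and $\epsilon_k=(\bar\rho_k-l_k)_+$.

Given a regret bound $R$, we set $\bar\rho_1=H$ and
$$\bar\rho_{k+1}=H\wedge\Big(\frac{Y_1+\dots+Y_k+R(k)}{k}+\zeta_k\Big),\qquad \zeta_k=H\sqrt{\frac{\ln(4k^2/\delta)}{2k}},\tag{1}$$
where $Y_j$ is the total reward observed in episode $j$. A Uniform-PAC bound $F$ implies the regret bound $R(T)=\int_0^H(T\wedge F(t))\,dt$, which we use in the same way.

**Theorem 1 (From regret and Uniform-PAC to IPOC).** *Run Algorithm 1 with (1) alongside any algorithm that has regret bound $R$. With probability at least $1-4\delta$, all certificates are valid and, for all $T$,*
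$$\sum_{k\le T}\epsilon_k\le(4+2\ln T)R(T)+\tilde O\big(\sqrt{SAH^2T}+S^2AH\big).$$
*If $R$ is obtained from a Uniform-PAC bound $F$, then also, for all $\epsilon\in(0,H]$,*
$$\#\{k:\epsilon_k>\epsilon\}\le\frac{32}{\epsilon}\int_{\epsilon/16}^HF(t)\,dt+\tilde O\Big(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH}{\epsilon}\Big).$$

For the usual form $F(\epsilon)=C_2/\epsilon^2+C_1/\epsilon$, the integral term is $\tilde O(F(\epsilon))$. The terms $\sqrt{SAH^2T}$ and $SAH^2/\epsilon^2$ are the minimax rates for learning without certificates. Theorem 1 is therefore a converse to Propositions 1 and 2 of Dann et al., up to the last term. For example, it certifies the policies that Q-learning with bonuses (Jin et al., 2018) actually executes, over the period covered by its regret bound.

The same estimates can also drive exploration. Let $\hat\rho_k(\pi)$ and $\hat q_k(\pi)$ be the quantities of Algorithm 1 for an arbitrary policy $\pi$.

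**Corollary 1.** *Let $\pi_k$ maximize $\hat\rho_k(\pi)+10H\sqrt{\hat q_k(\pi)/S}+29H\hat q_k(\pi)$, and let $\bar\rho_k$ be the maximum, capped at $H$. With probability at least $1-2\delta$, Algorithm 1 then satisfies the mistake IPOC bound $\tilde O(SAH^2/\epsilon^2+S^2AH/\epsilon)$.*

Over stochastic policies, this is the maximization of a concave function of the occupancy measure.

| Algorithm being certified | Additive term, cumulative IPOC | Additive term, mistake IPOC |
|---|---|---|
| ORLC (Dann et al., 2019) | $\tilde O(S^2AH^3)$ | $\tilde O(S^2AH^3/\epsilon)$ |
| Any algorithm (Theorem 1) | $\tilde O(S^2AH)$ | $\tilde O(S^2AH/\epsilon)$ |
| Lower bound for some algorithm (Theorem 2) | $\Omega(S^2AH)$ | $\Omega(S^2AH/\epsilon)$ |

*Table 1: Cost of certification beyond the algorithm's own guarantee and the minimax rate. Dann et al. can replace one factor of $H$ by $A\wedge H$.*

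The proofs are in Appendix A. They rest on the following inequality (Lemma 3), which holds for all policies at once:
$$|\hat\rho_k(\pi)-\rho(\pi)|\le10H\sqrt{\hat q_k(\pi)/S}+14\sqrt{H\Delta(\pi)\hat q_k(\pi)}+29H\hat q_k(\pi).\tag{2}$$
It combines two ideas.

- The stopping probability bounds the squared Hellinger distance between the true and empirical laws of a stopped episode. This lets us compare whole episodes with no loss in $H$.
- We apply this comparison to the sum of optimality gaps along the episode, whose second moment is $O(H\Delta(\pi))$. The remaining error involves only $V^\star$, which does not depend on the data. The cost of data dependence is thus small for good policies, however they were found.

## 5 Limits of Certification

In this section we assume
$$S\wedge H\ge C_0\ln^2(SA)\qquad\text{and}\qquad\delta\le\delta_0,\tag{3}$$
where $C_0$ and $\delta_0$ are universal positive constants. We write $c_0$ for a small universal positive constant. Certifiers may be told $\rho^\star$ and have unlimited computation.

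### 5.1 The Additive Term Is Necessary

**Theorem 2.** *There is a deterministic rule for choosing policies with the following property. Take any algorithm that follows this rule as long as all observed rewards equal $1$, and any certifier that is $\delta$-sound for it. For every $\epsilon\in(0,H/4]$, there is an MDP in which every policy is optimal and in which, with probability at least $1/3$,*
$$\#\{k:\epsilon_k\ge|\mathcal I_k|>\epsilon\}\ge c_0S^2AH/\epsilon.$$
*For $\epsilon=H/4$, this holds with $k$ restricted to the first $S^2A$ episodes.*

The rule treats the transitions observed from a pair as symbols of a codeword, and decodes them by solving a linear system. It then plays a policy that enters an unvisited state if the decoded word is correct, and almost never does so otherwise. In the MDP of the theorem the symbols are uniformly random, so the decoded words are wrong. At the moment of decoding, however, the data have exactly the same likelihood in a second family of MDPs, where the word is correct and the unvisited state is a trap. Each new symbol renews this ambiguity, so it arises $\Omega(S)$ times for each of $\Omega(SA)$ pairs.

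Following the rule costs a learner almost nothing.

**Corollary 2.** *Theorem 2 applies to the following algorithms.*

1. *ORLC, with a suitable deterministic rule for breaking ties.*
2. *The algorithm that follows the rule until an episode contains a reward below $1$, and then starts any given algorithm afresh. On every MDP, with probability at least $1-\delta$, its gaps before the switch sum to at most $H\ln(e/\delta)$.*

By part 1, no better analysis and no better certificates can remove the dependence on $S^2A/\epsilon$ from the IPOC bound of ORLC, unless tie-breaking is restricted.

For part 2, take the algorithm of Zhang et al. (2024), whose regret is $\tilde O(\sqrt{SAH^3T})$ with high probability for any given $T$, and restart it on a doubling schedule. For $H=\Theta(\ln^2(SA))$, the combined algorithm has minimax regret up to logarithmic factors. At $T=S^2A$ its regret is $\tilde O(S^{3/2}A)$ on every MDP, but every cumulative IPOC bound for it is $\Omega(S^2A)$. This ratio of $\sqrt S$ is the largest that Theorem 1 permits, since $HT\wedge S^2AH\le\sqrt S\sqrt{SAH^2T}$.

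### 5.2 How Regret Determines the Width of Return Certificates

Model-based evaluation with $\ell_1$ confidence sets loses a factor $\sqrt S$. Dann et al. avoid it by using the sample-efficiency of their algorithm. We now determine how much efficiency is needed. Define
$$\mathsf W(T,R)=\sup_{\text{algorithms}}\ \inf_{\text{certifiers}}\ \sup_{\text{MDPs}}\ \mathbb E\sum_{k\le T}|\mathcal I_k|.$$
The infimum is over certifiers that are told $\rho^\star$ and are $\delta$-sound for the algorithm. The inner supremum is over the MDPs on which the algorithm has expected regret at most $R$ after $T$ episodes.

**Theorem 3.** *For all $T\ge1$ and $0\le R\le HT$, we have $c_0w\le\mathsf W(T,R)\le\tilde O(w)$, where*
$$w=HT\wedge\Big(\sqrt{SAH^2T}+\sqrt{S^2AHR}+S^2AH\Big).$$
*Algorithm 1 attains the upper bound without knowing the algorithm or $R$.*

For linear regret, the factor $\sqrt S$ is unavoidable even when the algorithm is known. It disappears once the average gap is $O(H/S)$ and $T\ge S^3A$.

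## 6 Related Work

Our certifier is closest to uniform off-policy evaluation (Yin et al., 2021; Yin and Wang, 2021). For offline data with full coverage, these works show that evaluating all policies costs model-based methods an extra factor $S$ in samples. They avoid this factor for policies that are nearly optimal at every state of the empirical model. Inequality (2) needs no coverage, allows adaptive data, and depends only on the gap at the initial state.

The additive term $S^2AH$ is known for the regret of particular algorithms (Zhang, Ji and Du, 2021; Lee and Oh, 2025). Lee and Oh also obtain the expression in Corollary 1 as a PAC and best-policy identification bound, for an accuracy fixed in advance. Khamaru et al. (2022) attach confidence regions to value estimators in a generative model. Waudby-Smith et al. (2022) give confidence sequences for the running average of policy values in contextual bandits.

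Several ingredients of our upper bound come from earlier work. Stopping at poorly known pairs goes back to Kearns and Singh (2002), and Zhang, Du and Ji (2021) use a randomized version. Concentration around $V^\star$ with a total variance bound follows Azar et al. (2017). Hellinger distances between episodes give horizon-free bounds in Wang et al. (2025), and Foster et al. (2024) combine them with sums of advantages.

Lower bounds in adaptive data analysis usually give the analyst private knowledge of the distribution (Hardt and Ullman, 2014). Elder (2016) removed this asymmetry, using distributions supported on graphs of codewords to produce queries with uncertain answers. Theorem 2 builds on his idea. It uses nested codes to renew the ambiguity after each observation, and repetition within an episode to keep the trap unvisited. The proof of Theorem 3 uses the exponential race familiar from channel simulation (Li and El Gamal, 2018).

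## 7 Conclusion and Future Work

In tabular MDPs, any algorithm with a regret or Uniform-PAC guarantee can be made accountable without changing its behavior. Up to logarithmic factors, the worst-case price is an additive $S^2AH$, and access to the algorithm's code does not reduce it.

Our hard algorithms are constructed for the purpose, and Theorem 2 does not say that every algorithm pays this price. It would be useful to find simple conditions under which an algorithm avoids it. We also leave open the price at horizons below $\ln^2(SA)$, and the analogue of Theorem 3 when nothing is known about $\rho^\star$.

## References

- Audibert, J.-Y., Munos, R., Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Azar, M. G., Osband, I., Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
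- Dann, C., Lattimore, T., Brunskill, E. (2017). Unifying PAC and regret. *NeurIPS*.
- Dann, C., Li, L., Wei, W., Brunskill, E. (2019). Policy certificates: Towards accountable reinforcement learning. *ICML*. arXiv:1811.03056.
- Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- Foster, D. J., Block, A., Misra, D. (2024). Is behavior cloning all you need? *NeurIPS*.
- Hardt, M., Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Kearns, M., Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Khamaru, K., Xia, E., Wainwright, M. J., Jordan, M. I. (2022). Instance-dependent confidence and early stopping for reinforcement learning. arXiv:2201.08536.
- Lee, H., Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
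- Li, C. T., El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.
- Wang, Z., Zhou, D., Lui, J. C. S., Sun, W. (2025). Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*.
- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
- Yin, M., Bai, Y., Wang, Y.-X. (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- Yin, M., Wang, Y.-X. (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029.
- Zhang, Z., Chen, Y., Lee, J. D., Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*.
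- Zhang, Z., Du, S. S., Ji, X. (2021). Near optimal reward-free reinforcement learning. *ICML*.
- Zhang, Z., Ji, X., Du, S. S. (2021). Is reinforcement learning more difficult than bandits? *COLT*.

# Appendices

## A Theoretical Analysis of Algorithm 1

We first define a good event and show that the certificates are valid on it. We then bound how often the stopping probability can be large.

### A.1 The Good Event

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $k$, $h$ and $x$ with $n_k(x)\ge1$, where $\beta=\beta(n_k(x))$:*
$$|\hat r_k(x)-r(x)|\le\sqrt\beta,\qquad 1-\sum_{s'}\sqrt{P(s'|x)\hat P_k(s'|x)}\le\frac{S\beta}2,$$
$$|(\hat P_k(x)-P(x))V^\star_{h+1}|\le\sqrt{2\sigma^2_{\hat P_k(x)}(V^\star_{h+1})\,\beta}+3H\beta.$$

*Proof.* Draw in advance an i.i.d. sequence of outcomes for each pair, and fix $x$ and a sample size $n$. By Hoeffding's inequality, the first bound fails with probability at most $2e^{-L(n)}$.

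The left side of the second bound is at most $\frac12\mathrm{KL}(\hat P\|P)$. By the method of types, $\mathrm{KL}(\hat P\|P)>S\beta(n)$ has probability at most $(n+1)^{S-1}e^{-SL(n)}\le e^{-L(n)}$.

For the third bound we use Theorem 1 of Audibert et al. (2009). It states that the mean of $n$ i.i.d. variables in $[0,H]$, with empirical variance $\hat\sigma^2$, is within $\sqrt{2\hat\sigma^2t/n}+3Ht/n$ of its expectation with probability at least $1-3e^{-t}$. We apply it with $t=L(n)$ for each $h$.

The total failure probability is at most $\sum_{n\ge1}6SAHe^{-L(n)}\le\delta$. ∎

We call this the *good event*.

### A.2 Admissibility of Certificates

Fix $k$ and a policy $\pi$, and drop them from the notation. The *stopped episode* proceeds as follows. At step $h$, draw $a_h$ from $\pi$ and let $x_h=(s_h,a_h)$. With probability $\kappa(x_h)$, stop and set $\tau=h$. Otherwise draw $s_{h+1}$. If the episode is never stopped, set $\tau=H+1$.

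Let $\nu$ and $\hat\nu$ be the laws of this path under $P$ and $\hat P$, with expectations $\mathbb E$ and $\hat{\mathbb E}$. Then
$$\hat\rho=\hat{\mathbb E}\sum_{h<\tau}\hat r(x_h),\qquad\hat q=\hat\nu(\tau\le H).$$
We also define $q=\nu(\tau\le H)$. Unvisited pairs have $\kappa=1$, so their estimates are never used.

**Lemma 2 (Comparison of stopped episodes).** *On the good event, $q/4\le\hat q\le4q$ and $D^2:=\sum_{\text{paths}}(\sqrt\nu-\sqrt{\hat\nu})^2\le\hat q$.*

*Proof.* Give each prefix of a path the geometric mean of its probabilities under the two laws. Drawing an action or a stopping coin preserves the total mass, because these draws have the same law in both processes. A transition from $x$ multiplies the mass by $B(x)=\sum_{s'}\sqrt{P(s'|x)\hat P(s'|x)}$. By Lemma 1, $(1-\kappa(x))(1-B(x))\le\kappa(x)/4$.

Let $\lambda_h(x)$ be the mass that reaches $x$ at step $h$, before the coin. Then
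$$\frac{D^2}{2}=1-\sum\sqrt{\nu\hat\nu}=\sum_{h,x}\lambda_h(x)(1-\kappa(x))(1-B(x))\le\frac14\sum_{h,x}\lambda_h(x)\kappa(x).$$
The last sum is the total of $\sqrt{\nu\hat\nu}$ over stopped paths, which is at most $\sqrt{q\hat q}$ by Cauchy–Schwarz. The triangle inequality on the stopped paths now gives
$$(\sqrt q-\sqrt{\hat q})^2\le D^2\le\tfrac12\sqrt{q\hat q}.$$
Hence $(2\sqrt q-\sqrt{\hat q})(\sqrt q-2\sqrt{\hat q})\le0$. This is the first claim, and it implies the second. ∎

**Lemma 3 (Evaluation error).** *On the good event, inequality (2) holds for all $k$ and $\pi$.*

*Proof.* Let $g_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\in[0,H]$ and $e_h(x)=(\hat P(x)-P(x))V^\star_{h+1}$. The Bellman equation gives
$$V_h^\star(s)-\hat P(x)V^\star_{h+1}=g_h(x)+r(x)-e_h(x).\tag{4}$$

*Step 1: errors in $V^\star$ and the rewards.* Start the empirical process at any state and step. All sums run from that step up to $\tau-1$. Define
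$$u=\hat{\mathbb E}\sum\beta(n(x_h)),\qquad v=\hat{\mathbb E}\sum\sigma^2_{\hat P(x_h)}(V^\star_{h+1}),\qquad b=\hat{\mathbb E}\sum|e_h(x_h)|.$$
For $h<\tau$ we have $\kappa(x_h)=2S\beta(n(x_h))$. So $2Su$ is at most the probability of stopping, and in particular $u\le1/2$.

Telescoping the squares of $V^\star$ gives
$$v\le H^2+\hat{\mathbb E}\sum\big[V_h^\star(s_h)^2-(\hat P(x_h)V^\star_{h+1})^2\big]\le H^2+2H\,\hat{\mathbb E}\sum\big(V_h^\star(s_h)-\hat P(x_h)V^\star_{h+1}\big)_+.$$
Without positive parts, the last expected sum telescopes to at most $H$. By (4), the negative part of each summand is at most $|e_h(x_h)|$. Thus $v\le3H^2+2Hb$. Lemma 1 and Cauchy–Schwarz yield
$$b\le\sqrt{2uv}+3Hu\le H\sqrt{6u}+\frac b2+5Hu,$$
so $b\le12H\sqrt u$. Also $\hat{\mathbb E}\sum|\hat r-r|(x_h)\le\sqrt{Hu}$. Therefore
$$\hat{\mathbb E}\sum\big(|e_h|+|\hat r-r|\big)(x_h)\le13H\sqrt u.\tag{5}$$
The right side is at most $10H$ from any start, and at most $10H\sqrt{\hat q/S}$ from the initial state.

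*Step 2: the sum of gaps.* Let $Z=\sum_{h<\tau}g_h(x_h)$. From any start, the expected sum of the remaining gaps is at most $H$ under $P$. Under $\hat P$ it is at most $11H$, by summing (4) and using (5). Expanding $Z^2=\sum_hg_h^2+2\sum_hg_h\sum_{t>h}g_t$ and conditioning gives
$$\mathbb EZ^2\le3H\,\mathbb EZ,\qquad\hat{\mathbb E}Z^2\le23H\,\hat{\mathbb E}Z.$$

The gaps along a full episode under $P$ have expected sum $\Delta$. Given a stop at $x_\tau$, the gaps from step $\tau$ onward have expected sum $V^\star_\tau(s_\tau)-Q_\tau^\pi(x_\tau)\in[0,H]$. By Lemma 2,
$$0\le\Delta-\mathbb EZ\le Hq\le4H\hat q.\tag{6}$$

Let $\eta=|\mathbb EZ-\hat{\mathbb E}Z|$. Write $\nu-\hat\nu=(\sqrt\nu-\sqrt{\hat\nu})(\sqrt\nu+\sqrt{\hat\nu})$ and apply Cauchy–Schwarz and Lemma 2:
$$\eta\le D\Big(\sqrt{\mathbb EZ^2}+\sqrt{\hat{\mathbb E}Z^2}\Big)\le\sqrt{H\hat q}\big(2\sqrt\Delta+5\sqrt{\Delta+\eta}\big)\le7\sqrt{H\Delta\hat q}+\frac\eta2+\frac{25}2H\hat q.$$
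Hence $\eta\le14\sqrt{H\Delta\hat q}+25H\hat q$.

*Step 3: conclusion.* Summing (4) from the initial state gives
$$\rho^\star-\hat\rho=\hat{\mathbb E}Z+\hat{\mathbb E}V^\star_\tau(s_\tau)-\hat{\mathbb E}\sum_{h<\tau}(e_h+\hat r-r)(x_h),$$
where $0\le\hat{\mathbb E}V^\star_\tau(s_\tau)\le H\hat q$. Subtracting $\Delta=\rho^\star-\rho$ and using (5) and (6), we get $|\rho-\hat\rho|\le\eta+4H\hat q+10H\sqrt{\hat q/S}$. ∎

From now on, $q_k$ is the true stopping probability of $\pi_k$ in episode $k$. We set $\Gamma_k=\bar\rho_k-\rho(\pi_k)$ and $\phi_k=H\sqrt{q_k/S}+Hq_k$.

**Lemma 4 (Certificates).** *On the good event, if $\bar\rho_k\ge\rho^\star$, then both certificates of episode $k$ are valid, and*
$$|\mathcal I_k|=O\big(\phi_k+\sqrt{H\Gamma_kq_k}\big),\qquad\epsilon_k\le2\Gamma_k+O(\phi_k).$$

*Proof.* Let $t=|\hat\rho_k-\rho(\pi_k)|$. Then $\Delta_k\le(\bar\rho_k-\hat\rho_k)_++t$. Substitute this into (2) and use $14\sqrt{Ht\hat q_k}\le t/2+98H\hat q_k$. This gives $t\le\psi_k$, which proves validity.

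It follows that $(\bar\rho_k-\hat\rho_k)_+\le\Gamma_k+\psi_k$. Substitute this into the definition of $\psi_k$, and use $28\sqrt{H\psi_k\hat q_k}\le\psi_k/2+392H\hat q_k$ and $\hat q_k\le4q_k$. We obtain $\psi_k=O(\phi_k+\sqrt{H\Gamma_kq_k})$. Finally, $|\mathcal I_k|\le2\psi_k$ and $\epsilon_k\le\Gamma_k+2\psi_k$, and the AM–GM inequality gives the last claim. ∎

### A.3 Bounding the Number of Large Certificates

**Lemma 5.** *For any algorithm, with probability at least $1-\delta$, we have $\#\{k:q_k>\alpha\}=\tilde O(S^2A/\alpha)$ for all $\alpha\in(0,1)$, and $\sum_{k\le T}q_k=\tilde O(S^2A)$ for all $T$.*

*Proof.* It suffices to treat $\alpha=2^{-j}$ with $j\ge1$. Choose $n_\alpha=\tilde O(SH/\alpha)$ such that $2S\beta(n)\le\alpha/(2H)$ for all $n\ge n_\alpha$. With $x_{k,h}$ the pairs visited in episode $k$, let
$$X_k=1\wedge\sum_{h=1}^H\kappa_k(x_{k,h})\,\mathbf 1\{n_k(x_{k,h})<n_\alpha\}.$$
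A union bound over the stopping coins gives $q_k\le\mathbb E_kX_k+\alpha/2$, where $\mathbb E_k$ conditions on the past and $\pi_k$.

Since $t\mapsto1\wedge t$ is subadditive, we can bound $\sum_kX_k$ one pair at a time. Fix $x$ and $i\ge0$ with $2^i<n_\alpha$. Consider the episodes that visit $x$ and begin with $n_k(x)\in[2^i,2^{i+1})$. All but the last contain fewer than $2^i$ visits in total, and each visit contributes at most $2SL(n_\alpha)/2^i$. The last episode contributes at most $1$, as does the episode of the first visit to $x$. Hence $\sum_kX_k\le B_\alpha$ always, for some $B_\alpha=\tilde O(S^2A)$.

For $X_k\in[0,1]$ we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Ville's inequality then shows that, with probability at least $1-\alpha\delta$,
$$\sum_k\mathbb E_kX_k\le2B_\alpha+2\ln\frac1{\alpha\delta}.$$
Each episode with $q_k>\alpha$ contributes more than $\alpha/2$ to the left side. A union bound over $j$ proves the first claim. The second follows from $\sum_{k\le T}q_k\le1+\int_{1/T}^1\#\{k:q_k>\alpha\}\,d\alpha$. ∎

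On this event, Cauchy–Schwarz and the choice $\alpha\asymp(S\epsilon^2/H^2)\wedge(\epsilon/H)$ give, respectively,
$$\sum_{k\le T}\phi_k=\tilde O\big(\sqrt{SAH^2T}+S^2AH\big),\qquad\#\{k:\phi_k>\epsilon\}=\tilde O\Big(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH}\epsilon\Big).\tag{7}$$

### A.4 Proofs of the Upper Bounds

*Proof of Theorem 1.* By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ we have $|\sum_{j\le k}(Y_j-\rho(\pi_j))|\le k\zeta_k$ for all $k$. Intersect this event with the algorithm's guarantee and with the events of Lemmas 1 and 5. Then (1) gives
$$0\le\bar\rho_{k+1}-\rho^\star\le R(k)/k+2\zeta_k.$$
By Lemma 4, all certificates are valid, $\epsilon_1\le H$, and
$$\epsilon_{k+1}\le2\Delta_{k+1}+2R(k)/k+4\zeta_k+O(\phi_{k+1}).\tag{8}$$
Summing and using (7) proves the cumulative bound.

If $\epsilon_{k+1}>\epsilon$, one of the four terms in (8) exceeds $\epsilon/4$. Let $\bar F=\frac{16}\epsilon\int_{\epsilon/16}^HF(t)\,dt$. The first term does so at most $F(\epsilon/8)\le\bar F$ times. Since $R(k)/k\le\frac\epsilon{16}(1+\bar F/k)$, the second does so only for $k<\bar F$. The third does so $\tilde O(H^2/\epsilon^2)$ times, and (7) covers the fourth. ∎

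*Proof of Corollary 1.* Applying (2) to an optimal policy shows that $\bar\rho_k\ge\rho^\star$. Applying it to $\pi_k$, with $\Delta_k\le\Gamma_k$, gives $\Gamma_k=O(\phi_k+\sqrt{H\Gamma_kq_k})$ and hence $\Gamma_k=O(\phi_k)$. Lemma 4 gives $\epsilon_k=O(\phi_k)$, and (7) completes the proof. ∎

*Proof of the upper bound in Theorem 3.* Run Algorithm 1 with $\bar\rho_k=\rho^\star$ and parameter $\delta\wedge(1/T)$. It is sound by Lemmas 1 and 4, and $\Gamma_k=\Delta_k$. With probability at least $1-2/T$, Lemmas 4 and 5 and Cauchy–Schwarz give
$$\sum_{k\le T}|\mathcal I_k|=\tilde O\Big(\sqrt{SAH^2T}+\sqrt{S^2AH\textstyle\sum_{k\le T}\Delta_k}+S^2AH\Big).$$
The sum is always at most $HT$. Take expectations and apply Jensen's inequality. ∎

## B Proofs of the Lower Bounds

All constructions share one skeleton. Let $2^d$ be the largest power of two not exceeding $S/8$, and let $m=\lfloor S/22\rfloor$. The MDP contains a complete binary tree of depth $d$, in which action $1$ moves left and all other actions move right. A *source* is a pair consisting of a leaf and an action. There are $N=2^dA\in[SA/16,SA/8]$ sources, and a policy can steer from the root to any of them.

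Besides the tree we use at most $11m+4$ states, so $S$ states suffice. Unused states are unreachable. By (3), $m$ exceeds any fixed constant. Within each construction $\rho^\star$ is the same for all MDPs, so revealing it does not help the certifier.

### B.1 Proof of Theorem 2

Let $n_0=\lfloor m/8\rfloor$, $J=\lceil\log_2(20Nn_0)\rceil$ and $p=4\epsilon/H$. By (3) we may assume $J\le m/8$, $1+J(d+3)\le H/2$ and $\delta\le1/16$.

**The MDPs.** We add an initial state, a gate, two absorbing states called *safe* and $z$, and outcome states $(i,y)\in[m]\times\mathbb F_{11}$. Each source $x$ has a word $c^x\in\mathbb F_{11}^m$. The transitions are as follows.

- The initial state leads to the root with probability $p$ and to *safe* otherwise. We call an episode *active* if it reaches the root.
- Source $x$ leads to $(i,c_i^x)$, with $i$ uniform in $[m]$.
- At an outcome state, action $1$ leads to the gate and all other actions lead to *safe*.
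- At the gate, action $1$ leads to the root and all other actions lead to $z$.

All rewards are $1$, except that the reward at $z$ is either $1$ or $0$. In both cases $\rho^\star=H$.

For a source $x$ and a word $v$, the policy $\pi_{x,v}$ steers to $x$. At $(i,y)$ it moves to the gate if $y=v_i$ and to *safe* otherwise. It returns from the gate to the root in rounds $1,\dots,J-1$, and moves to $z$ in round $J$. Each round takes $d+3$ steps, so this is a time-dependent Markov policy. If $v=c^x$ and $z$ has reward $0$, its return is
$$\rho^-:=H-p\big(H-1-J(d+3)\big)\le H-2\epsilon.$$

**The rule.** For a matrix $G\in\mathbb F_{11}^{m\times n_0}$, let $G_n$ consist of its first $n$ columns. Call a set $I\subseteq[m]$ of size $n$ *regular* if the rows of $G_n$ indexed by $I$ form an invertible matrix. The empty set is regular. A uniform square matrix over $\mathbb F_{11}$ is singular with probability less than $\sum_{j\ge1}11^{-j}=1/10$. We can therefore fix $G$ so that
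$$\frac1{n_0}\sum_{n=0}^{n_0-1}\Pr(\text{a uniform $n$-subset is not regular})\le\frac1{10}.\tag{9}$$

The rule works on the first source $x$ at which fewer than $n_0$ distinct coordinates have been observed. Let $I$ be the set of these coordinates and $n=|I|$. If $I$ is regular, let $v$ be the unique word in the column space of $G_n$ that agrees with the observed symbols. Otherwise, let $v$ be the observed symbols padded with zeros. The rule plays $\pi_{x,v}$.

When all sources are finished, the rule moves to *safe* at every outcome state. It does the same on histories that are impossible in this family. The rule does not depend on $\epsilon$.

**The state $z$ is rarely visited.** Let $\mathbb P_0$ be the law of the interaction when the words are independent and uniform and $z$ has reward $1$. While the rule works on a source, at most $n_0+J\le m/4$ of its coordinates have been seen. Each new sample therefore agrees with $v$ with conditional probability at most $1/4+1/11<1/2$. So an active episode reaches $z$ with conditional probability at most $2^{-J}$.

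The word $v$ agrees with all earlier observations. An active episode that does not reach $z$ thus ends its sampling at a new coordinate. At most $Nn_0$ active episodes can therefore begin before $z$ is visited or the rule finishes. Hence
$$\mathbb P_0(z\text{ is ever visited})\le Nn_02^{-J}\le1/20.$$

**Ambiguous runs.** Fix $x$ and $0\le n<n_0$. Suppose that some episode begins with the rule at source $x$, with exactly $n$ observed coordinates that form a regular set, and with $z$ unvisited. The *$(x,n)$-run* then extends from the first such episode through the first active episode from that point on. Different runs are disjoint.

Under $\mathbb P_0$, the rule finishes almost surely. For $n\ge1$, the $n$-th new coordinate disagrees with the current word with probability $10/11$. In that case the next episode begins with exactly $n$ observed coordinates. For $n=0$ this is automatic. The first $n$ distinct coordinates form a uniform $n$-subset. By (9), the probability that the run exists, averaged over $(x,n)$, is at least
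$$1-\tfrac1{11}-\tfrac1{10}-\tfrac1{20}>\tfrac34.$$
Given that the run exists, its length is geometric with parameter $p$. It is therefore at least $1/(8p)$ with probability at least $7/8$.

**Change of measure.** Let $\mathbb P_{x,n}$ be the law when $z$ has reward $0$, $c^x=G_n\theta$ for a uniform $\theta\in\mathbb F_{11}^n$, and the other words are independent and uniform.

Consider a history that ends at the start of an episode of the $(x,n)$-run. It contains no visit to $z$, so all its rewards are $1$ and its policies are those of the rule. It depends on $c^x$ only through the symbols on a regular set of size $n$. These symbols are uniform on $\mathbb F_{11}^n$ under both laws. The history, together with the certifier's outputs, therefore has the same probability under $\mathbb P_0$ and $\mathbb P_{x,n}$.

Under $\mathbb P_{x,n}$, such a history forces $v=c^x$, so the current return is $\rho^-$. Decomposing by the first episode of the run whose interval misses $\rho^-$, and using soundness, we get
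$$\mathbb P_0(\rho^-\notin\mathcal I_k\text{ for some $k$ in the run})=\mathbb P_{x,n}(\rho^-\notin\mathcal I_k\text{ for some $k$ in the run})\le\delta.$$
Soundness under $\mathbb P_0$ also shows that all intervals contain $H$ with probability at least $1-\delta$.

**Counting.** Call $(x,n)$ *wide* if its run exists, has length at least $1/(8p)$, and has only intervals that contain both $\rho^-$ and $H$. The expected fraction of wide pairs is at least $\frac34-\frac18-2\delta\ge\frac12$. With probability at least $1/3$, this fraction is therefore at least $1/4$. In that case at least
$$\frac{Nn_0}{32p}=\Omega\Big(\frac{S^2AH}\epsilon\Big)$$
episodes have $|\mathcal I_k|\ge2\epsilon$. By averaging, the same holds for some fixed choice of words.

If $p=1$, every episode is active, so all runs lie within the first $Nn_0\le S^2A$ episodes. ∎

### B.2 Proof of Corollary 2

*Part 1.* ORLC is greedy with respect to $(\hat r+\hat P\tilde V_{h+1}+\text{bonus})\wedge(H-h+1)$, where $\tilde V$ is its optimistic value function. The bonus is nonnegative and exceeds $H$ at unvisited pairs. If all observed rewards equal $1$, backward induction shows that this expression equals $H-h+1$ at every pair. Every policy is then greedy, so the rule of Theorem 2 is a way of breaking ties.

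*Part 2.* Episode $k$ contains a reward below $1$ with conditional probability at least $(H-\rho(\pi_k))/H\ge\Delta_k/H$. Thus
$$\mathbf 1\{\text{all rewards in episodes }1,\dots,k\text{ equal }1\}\cdot\exp\Big(\sum_{j\le k}\Delta_j/H\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. The episode that triggers the switch adds at most $H$ to the sum of gaps. ∎

### B.3 Proof of the Lower Bound in Theorem 3

We prove one lemma for each term. The first two use MDPs on which the algorithm has zero regret.

**Lemma 6.** $\mathsf W(T,R)=\Omega(H(T\wedge S^2A))$.

*Proof.* Repeat Appendix B.1 with $p=1$ and $n_0=T\wedge\lfloor m/8\rfloor$, using only $N'=N\wedge\lfloor T/n_0\rfloor$ sources. All runs lie within the first $N'n_0\le T$ episodes. In expectation, at least $N'n_0/2=\Omega(T\wedge S^2A)$ intervals have width at least $H/2$. ∎

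**Lemma 7.** *If $T\ge N$, then $\mathsf W(T,R)=\Omega(\sqrt{SAH^2T})$.*

*Proof.* Start at the root. Each source leads with equal probability to one of two absorbing states, *good* and *bad*. The reward is $1$ at *good* and $0$ elsewhere. The algorithm plays each source for a block of $K=\lfloor T/N\rfloor$ episodes.

For a source $x$, consider the alternative in which its probability of leading to *good* is lowered by $\gamma=1/(4\sqrt K)$. Up to the end of block $x$, the KL divergence from the original interaction to the alternative is at most $-\frac K2\ln(1-4\gamma^2)\le\frac16$. By Pinsker's inequality, the total variation distance is less than $0.3$.

In the original MDP, with probability at least $0.7-2\delta\ge1/2$, every interval of block $x$ therefore contains both returns. These differ by at least $\gamma H/2$. The expected total width is at least $NK\gamma H/4=\Omega(H\sqrt{NT})$. ∎

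**Lemma 8.** *If $R\ge HNm$, then $\mathsf W(T,R)=\Omega(\sqrt{S^2AHR})$.*

*Proof.* Let $K=\lfloor R/(HN)\rfloor\ge m$ and $\gamma^2=m/(16K)$.

**The MDPs.** Start at the root. Each source has an independent uniform word $c\in\{\pm1\}^m$, and leads to $(i,y)\in[m]\times\{\pm1\}$ with probability $(1+\gamma c_iy)/(2m)$. There, action $1$ leads to *good* and all other actions lead to *bad*, with rewards as in Lemma 7. Thus $\rho^\star=H':=H-d-2\ge H/2$.

For a word $v$, consider the policy that steers to the source and takes action $1$ at $(i,y)$ exactly when $y=v_i$. Its return is $\frac{H'}2(1+\gamma\langle c,v\rangle/m)$. For $v=c$ this equals $\rho^+:=H'(1+\gamma)/2$. Call $v$ *far* if $\langle c,v\rangle\le m/2$. A far word has return at most $\rho^+-H\gamma/8$.

**The algorithm.** It spends a block of $K$ episodes on each source, and afterwards always takes action $1$, which is optimal. Its regret is at most $HNK\le R$, and $NK\le T$.

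Fix a block. Let $(i_t,y_t)$ be the sample in its $t$-th episode, and let $\mu_j$ be the posterior of $c$ given the first $j-1$ samples. The algorithm contains a fixed *seed* of positive numbers $(\xi_v)_{v\in\{\pm1\}^m}$. In episode $j$ it uses the word
$$v_j=\arg\min_v\ \xi_v/\mu_j(v),$$
and we write $w_j$ for the minimum. The same seed is used in every block.

**Choice of the seed.** Draw the $\xi_v$ independently from the standard exponential distribution. The samples do not depend on the seed. Given the samples, $v_j$ has law $\mu_j$ and $w_j$ is standard exponential. We need three estimates.

First, $\min_v\xi_v\ge4^{-m}$ with probability at least $1-2^{-m}$, and $\mathbb E[\xi_v^{-1}\mathbf 1\{\xi_v\ge4^{-m}\}]\le2m$. By Markov's inequality, with probability at least $3/4$,
$$2^{-m}\sum_v\xi_v^{-1}\le16m.\tag{10}$$

Second, $v_j$ is usually far. If the signs $y_t$ were fair coins, $v_j$ would be independent of $c$. By Hoeffding's inequality, it would then fail to be far with probability at most $e^{-m/8}$. The likelihood ratio $\prod_{t\le K}(1+\gamma c_{i_t}y_t)$ against fair coins has second moment $(1+\gamma^2)^K\le e^{m/16}$. Cauchy–Schwarz gives $\Pr(v_j\text{ not far})\le e^{-m/32}$. Call $j$ *atypical* if $w_j>4$ or $v_j$ is not far. The expected number of atypical episodes is at most $K(e^{-4}+e^{-m/32})\le K/32$.

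Third, no word is used for long. For $j<k$, let $U(v)=\sum_{t=j}^{k-1}v_{i_t}y_t$, where $v_i$ denotes coordinate $i$ of the argument $v$. The word $v_k$ and the first $k-1$ samples have the same joint law as $c$ and these samples. By Hoeffding's inequality,
$$\Pr\big(U(v_k)<\tfrac34\gamma(k-j)\big)\le e^{-\gamma^2(k-j)/32}.$$
The word $v_j$ is chosen before the samples in $U$ are drawn. If it is far, each summand of $U(v_j)$ has conditional mean at most $\gamma/2$. So the event that $v_j$ is far and $U(v_j)\ge\frac34\gamma(k-j)$ obeys the same bound. Hence
$$\Pr(v_j=v_k)\le2e^{-\gamma^2(k-j)/32}+e^{-m/32}.$$
Let $\ell_v=\#\{j\le K:v_j=v\}$. Summing over $j$ and $k$ gives, for a universal constant $C$,
$$\mathbb E\sum_v\ell_v^2\le K+128K/\gamma^2+K^2e^{-m/32}\le CK^2/m.$$

Two more applications of Markov's inequality show that some seed satisfies (10) together with
$$\mathbb E\,\#\{j\text{ atypical}\}\le K/8,\qquad\mathbb E\sum_v\ell_v^2\le4CK^2/m,\tag{11}$$
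where the expectations are now conditional on the seed. Fix this seed. The algorithm is now deterministic, and we let any sound certifier be chosen for it.

**Most intervals contain $\rho^+$.** Let $\tau_v$ be the first episode $j$ of the block with $v_j=v$, $w_j\le4$ and $\rho^+\notin\mathcal I_j$. Set $\tau_v=\infty$ if there is none. If $c=v$ and $\tau_v<\infty$, the certifier has made an error. So $\Pr(c=v,\ \tau_v<\infty)\le2^{-m}\delta$.

The event $\{\tau_v=j\}$ is determined before sample $j$ is drawn. Other blocks and the certifier's randomness are independent of $c$, so the posterior of $c$ at that time is $\mu_j$. On this event $\mu_j(v)=\xi_v/w_j\ge\xi_v/4$. Therefore
$$\frac{\xi_v}4\Pr(\tau_v<\infty)\le\Pr(c=v,\ \tau_v<\infty)\le2^{-m}\delta.$$
By (10), $\sum_v\Pr(\tau_v<\infty)\le64\delta m$. By Cauchy–Schwarz and (11), the expected number of episodes with $w_j\le4$ and $\rho^+\notin\mathcal I_j$ is at most
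$$\mathbb E\sum_v\ell_v\mathbf 1\{\tau_v<\infty\}\le\sqrt{\frac{4CK^2}m\cdot64\delta m}=16K\sqrt{C\delta}\le\frac K8,$$
provided $\delta_0$ is small enough.

In expectation, at most $K/8$ episodes are atypical, and at most $\delta K\le K/8$ intervals miss the true return. In every remaining episode, the interval contains both $\rho^+$ and the return of a far word, so its width is at least $H\gamma/8$. There are at least $K/2$ such episodes in expectation.

Summing over the blocks, the expected total width is at least
$$\frac{NKH\gamma}{16}=\frac{NH\sqrt{mK}}{64}=\Omega\big(\sqrt{S^2AHR}\big).$$
Some fixed choice of words attains this average. ∎

If the hypothesis of Lemma 7 or Lemma 8 fails, the corresponding term of $w$ is $O(S^2AH)$. The largest of the applicable lower bounds is therefore $\Omega(w)$, which completes the proof of Theorem 3. ∎
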